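# The Penalty Functions for Which a Pisarenko Neural Network Has Only Global Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mathew and Reddy showed that the energy $w^TRw+\mu(w^Tw-1)^2$ has only global minimizers, and that for large enough $\mu$ these are minimum eigenvectors of the covariance matrix $R$. We determine all penalties with the first property. Let $P$ be a continuous nonnegative function on $\mathbb R^N$, $N\ge2$, that vanishes exactly on the unit sphere. We prove that $w^TRw+P(w)$ has only global minimizers on the closed unit ball, for every positive definite $R$ (Toeplitz or not), if and only if $P$ is, on that ball, the upper envelope of quadratics $c-w^TA(c)w$ along a convex matrix path $A$. The only polynomial penalties of this kind are functions of $w^Tw$ that are convex on $[0,1]$. We also give a quantitative version. For even penalties, the worst-case depth of a non-global minimum agrees with an explicit defect in the envelope representation up to a factor $O(\log N)$, and this order is sharp.

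## I. INTRODUCTION

Recovering the frequencies of noisy sinusoids from second-order statistics is a basic task of spectral analysis. Consider

$$y(n)=\sum_{i=1}^M a_i\cos(\omega_in+\theta_i)+\nu(n),\tag{1.1}$$

with independent uniform phases and stationary noise $\nu$ independent of them. For $N\ge2M+1$, the $N\times N$ covariance matrix is $R=S+Q$, where $Q$ is the noise covariance and $S$ is positive semidefinite and singular. Every null vector of $S$ defines a polynomial that vanishes at $e^{\pm j\omega_i}$. In white noise these vectors are the minimum eigenvectors of $R$, which gives Pisarenko's method [1].

Mathew and Reddy [2] computed such a vector with a feedback network whose energy is

$$w^TRw+\mu(w^Tw-1)^2.\tag{1.2}$$

Their main result (Theorem 2 of [2] and its corollaries) says that, for $\mu>\lambda_{\min}/2$, every local minimizer is global, and the minimizers are the minimum eigenvectors of squared norm $1-\lambda_{\min}/(2\mu)$. It does not need $R$ to be Toeplitz. Their formulation admits any continuous nonnegative penalty vanishing exactly on the unit sphere, but their analysis uses the particular form of (1.2).

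Many related energies have been studied. Auchmuty [3] gave families of unconstrained variational principles for symmetric eigenproblems. Kim [4] and Liu, Song and Xia [5] analyzed further single-vector formulations whose local minimizers are global. Wen, Yang, Liu and Zhang [6] treated the block form of (1.2), and Chapman, Wells and Lawry Aguila [7] treated generalized eigenproblems. These works verify the property for energies of a prescribed form. Lasserre [8] obtained an exact criterion within a family of quartic forms on the sphere. We know of no earlier necessary and sufficient condition on an arbitrary penalty.

In this paper we give such a condition, with no assumption of smoothness, symmetry or convexity on the penalty. It contains the theorem of [2] and identifies the largest class of penalties for which all minimizers are global for every positive definite $R$. The class is delicate. For example,

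$$\frac{(w^Tw-1)^2}{1+w_1^2}\quad\text{belongs to it, while}\quad (w^Tw-1)^2(1+w_1^2)\quad\text{does not}.\tag{1.3}$$

For even penalties outside the class, we determine how deep the non-global minima can be, up to a factor of the best possible order $\log N$.

Several ideas come from other subjects. The notion of depth follows Hajek [9]. The crossing argument in Lemma 3 is in the spirit of the two-piece property for tight embeddings [10], [11], and it leads to the parallelogram law of Jordan and von Neumann [12]. Logarithmic losses from repeated halving, and entropy as an extremal example, are familiar from the theory of nearly linear and nearly convex functions [13], [14]. The minimization along lines in Theorem 2 amounts to using the Rayleigh functional of a nonlinear eigenproblem [15].

Section II sets up the problem. Section III proves the two theorems and derives their consequences. Section IV gives examples, and Section V summarizes.

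## II. NEURAL NETWORK FORMULATION WITH A GENERAL PENALTY

All vectors are real, all square matrices are symmetric, and $N\ge2$. A *penalty* is a continuous function $P:\mathbb R^N\to[0,\infty)$, independent of $R$, that vanishes exactly on the unit sphere. We absorb $\mu$ into $P$, put $p=P(0)>0$, and consider

$$J(w)=w^TRw+P(w),\qquad R\succ0.\tag{2.1}$$

For smooth $P$, this is a Lyapunov function of the network of [2], in which the neuron inputs move with velocity $-\nabla J(w)$ and the outputs $w_k$ are increasing sigmoids of the inputs.

Let $\Omega$ be the closed unit ball. Since $J(w)>J(w/\|w\|)$ outside $\Omega$, the global minimizers lie in $\Omega$, and every local minimizer of $J|_\Omega$ is a local minimizer in $\mathbb R^N$. There are no other local minimizers if $P$ is nondecreasing along rays outside $\Omega$. We therefore work on $\Omega$.

We call $P$ **benign** if, for every $R\succ0$, each local minimizer of $J|_\Omega$ is global. Rescaling $R$ shows that all positive multiples of a benign penalty are benign.

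A **convex path** is a matrix function $A$ on $[0,p)$ such that $A(0)=0$, $A(c)/c\to I$ as $c\downarrow0$, and $c\mapsto w^TA(c)w$ is convex for each $w$. It is continuous, and its one-sided derivatives satisfy

$$I\preceq A'_-(c)\preceq A'_+(c)\preceq A'_-(d),\qquad0<c<d<p.\tag{2.2}$$

The representation we shall establish is

$$P(w)=\sup_{0\le c<p}\,[\,c-w^TA(c)w\,],\qquad w\in\Omega.\tag{2.3}$$

Every convex path defines a penalty on $\Omega$ in this way. The supremum is zero on the sphere because $A(c)\succeq cI$, and positive inside because $A(c)/c\to I$. It is continuous because restricting $c$ to $[0,p-\epsilon]$ changes it by at most $\epsilon$.

We next introduce two measures of failure for an arbitrary penalty. The **depth** $\delta$ is the infimum of all $t>0$ with the following property: for every $R\succ0$ and $x\in\Omega$, some continuous curve in $\Omega$ joins $x$ to a global minimizer while keeping $J\le J(x)+t$. Going through the origin shows that $\delta\le\max_\Omega P$.

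The second measure involves $P$ alone. For $0\le c<p$ and $\|u\|=1$, set

$$h_c(u)=\max_{0<|r|\le1}\frac{c-P(ru)}{r^2},\tag{2.4}$$

and extend $h_c$ by $h_c(ru)=r^2h_c(u)$. The quotient equals $c$ at $r=1$ and is negative for small $|r|$, uniformly in $u$. So the maximum exists, and $h_c$ is continuous and even. It is convex in $c$, and

$$h_0=0,\qquad h_d(u)\ge h_c(u)+d-c\quad(d\ge c),\qquad\lim_{c\downarrow0}h_c(u)/c=1.\tag{2.5}$$

The limit holds because a maximizing $r$ has $P(ru)\le c$, which forces $|r|\to1$. For a quadratic form $q$ and $x\ne0$, the definition gives

$$q+P<c\ \text{ somewhere on }\mathbb Rx\cap\Omega\iff q(x)<h_c(x).\tag{2.6}$$

Put $\hat P=\sup_{0\le c<p}(c-h_c)$. On $\Omega$, this function is even, satisfies $0\le\hat P\le P$, and $\hat P(\sqrt s\,u)$ is convex in $s$. Define

$$\eta=\sup_\Omega(P-\hat P),$$

$$\gamma=\inf\{K>0:\text{ for each }c\in(0,p-K),\text{ some quadratic form }q\text{ has }h_c\le q\le h_{c+K}\}.$$

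The **defect** of $P$ is $\kappa=\eta+\gamma$. Its first term measures departure from an even radial profile that is convex in the squared norm. Its second term measures how far the functions $h_c$ are from quadratic forms.

## III. ANALYSIS OF THE ENERGY FUNCTION

The analysis has two steps. We first compare depth with defect. We then use the case of zero depth to characterize the benign penalties.

### A. Bounds on the Depth of Non-Global Minima

The first lemma lets us test a penalty on subspaces.

**Lemma 1:** Let $q$ be a positive semidefinite quadratic form on a subspace $V$, and let $j=q+P$ on $V\cap\Omega$. Let $U$ be open in $V$, and suppose that $\bar U$ contains no global minimizer of $j$. For each $x\in U\cap\Omega$, there is $z\in\partial U\cap\Omega$ with $j(z)\le j(x)+\delta$.

*Proof:* Let $\Pi$ be the orthogonal projector onto $V$. The energies

$$J_n(w)=q(\Pi w)+n\|w-\Pi w\|^2+\|w\|^2/n+P(w)$$

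have the form (2.1) and converge to $j$ on $V\cap\Omega$. If $w_n\to w$ in $\Omega$ with $J_n(w_n)$ bounded, then $w\in V$ and $j(w)\le\liminf J_n(w_n)$. The same holds along subsequences.

It follows that all limit points of global minimizers $v_n$ of $J_n$ minimize $j$. Hence $\Pi v_n\notin\bar U$ for large $n$. Choose curves from $x$ to such $v_n$ on which $J_n\le J_n(x)+\delta+1/n$. Each contains a point $z_n$ with $\Pi z_n\in\partial U$. Any limit point of the $z_n$ is the required $z$. ∎

**Lemma 2:** $\eta\le2\delta$.

*Proof:* Fix a unit vector $u$. For $s\in[0,1]$ and $\rho\ge0$, put

$$\phi_\pm(s)=P(\pm\sqrt s\,u),\qquad F_\pm(\rho)=\min_{0\le s\le1}[\phi_\pm(s)+\rho s],\qquad F=\min(F_+,F_-).$$

If $0\le c<p$ and $c\le F(\rho)$, then $h_c(u)\le\rho$. Since $0\le F\le p$, we get

$$\hat P(\sqrt s\,u)\ge F(\rho)-\rho s.\tag{3.1}$$

We first show that $|F_+-F_-|\le\delta$. Suppose $F_-(\rho)<F_+(\rho)<p$. Apply Lemma 1 on $V=\mathbb Ru$, with $q(ru)=\rho r^2$, $U=\{ru:r>0\}$, and $x$ attaining $F_+(\rho)$. It gives $p\le F_+(\rho)+\delta$. By symmetry, $\max(F_+,F_-)\ge p-\delta$ wherever the two functions differ.

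Both functions are continuous, nondecreasing, zero at $0$, and at most $p$. If they ever differ, let $\rho_0$ be the infimum of the points where they do. At $\rho_0$ they are equal and at least $p-\delta$. Beyond $\rho_0$ both lie in $[p-\delta,p]$. This proves the claim.

Now fix $s\in(0,1)$. Let $-\rho$ be a subgradient at $s$ of the convex envelope of $\phi_+$. Here $\rho\ge0$, because the envelope is nonnegative and vanishes at $1$. We claim that

$$\phi_+(s)+\rho s\le F_+(\rho)+\delta.\tag{3.2}$$

This is clear if $\phi_+$ meets its envelope at $s$. Otherwise $F_+(\rho)$ is attained at two points $a<s<b$. For $\rho'>\rho$ and $t\ge s$,

$$\phi_+(t)+\rho't\ge F_+(\rho)+(\rho'-\rho)s>\phi_+(a)+\rho'a.$$

So Lemma 1 applies with $q(ru)=\rho'r^2$, $U=\{ru:r>\sqrt s\}$ and $x=\sqrt b\,u$. It gives $\phi_+(s)+\rho's\le\phi_+(b)+\rho'b+\delta$. Letting $\rho'\downarrow\rho$ proves (3.2).

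Combining (3.1), (3.2) and $F_+\le F+\delta$ gives $P\le\hat P+2\delta$ at $\sqrt s\,u$. At the origin and on the sphere, $P=\hat P$. ∎

**Lemma 3:** If $c>0$ and $c+\delta<d<p$, then for all $x,y$,

$$h_c(x+y)+h_c(x-y)\le2h_d(x)+2h_d(y).\tag{3.3}$$

*Proof:* For dependent $x,y$, use homogeneity and $h_c\le h_d$. Otherwise write the points of their span $V$ as $\alpha x+\beta y$, and let $U_\pm=\{\pm\alpha\beta>0\}$. Put $a=h_d(x)>0$ and $b=h_d(y)>0$. We first prove the following.

(∗) *A positive semidefinite form $q$ on $V$ with $q(x)\ge a$ and $q(y)\ge b$ cannot be below $h_c$ both at a point of $U_+$ and at a point of $U_-$.*

Suppose it is. Adding a small multiple of $\|w\|^2$ makes $q$ positive definite. By (2.6), $j=q+P$ is at least $d$ on the two lines that bound $U_\pm$, while its minima $m_\pm$ over $\bar U_\pm\cap\Omega$ are less than $c$.

If $m_+=m_-$, add a small positive multiple of $\alpha\beta$ to $q$. This preserves all these properties, lowers $m_-$, and does not lower $m_+$. So we may assume $m_+\ne m_-$. Lemma 1, applied to the set with the larger minimum, gives $d<c+\delta$. This contradiction proves (∗).

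The form $(\alpha\sqrt a\pm\beta\sqrt b)^2$ vanishes at a point of $U_\mp$, where $h_c>0$. Hence (∗) gives

$$h_c(x\pm y)\le(\sqrt a+\sqrt b)^2.\tag{3.4}$$

If (3.3) fails, there is $t$ such that $a+b\pm2t<h_c(x\pm y)$ for both signs. By (3.4), $|t|<\sqrt{ab}$. Then $a\alpha^2+2t\alpha\beta+b\beta^2$ is positive definite and contradicts (∗). ∎

The last lemma bounds the depth from above.

**Lemma 4:** Let $P$ be even and $K>0$. Suppose that for every two-dimensional subspace $V$ and every $c\in(0,p-K)$, some quadratic form on $V$ lies between $h_c$ and $h_{c+K}$ there. Then $\delta\le K+\eta$.

*Proof:* Put $\hat J=w^TRw+\hat P$, so that $\hat J\le J\le\hat J+\eta$. On a segment of a ray, $\hat J$ is at most its larger endpoint value. Fix $x\in\Omega$, a global minimizer $v$, and $c>J(x)$. It suffices to join $x$ to $\pm v$ while keeping $\hat J\le c+K$, and then let $c\downarrow J(x)$.

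If $c+K\ge p$, go through the origin. Otherwise $x$ and $v$ are nonzero. Take a plane $V$ containing them, and a form $q$ on $V$ with $h_c\le q\le h_{c+K}$. By (2.6), the form $g(w)=w^TRw-q(w)$ is negative at $x$ and $v$. Choose the sign of $v$ so that the cross term of $g$ is nonpositive. Then $g<0$ on the whole segment from $x$ to $v$.

Let $u_t$, $0\le t\le1$, be the unit vectors in the directions of this segment. By (2.6) and evenness, each $t$ admits $r\in(0,1]$ with $J(ru_t)<c+K$. By continuity and compactness, $[0,1]$ splits into finitely many closed intervals, on each of which a single $r$ works. Join the resulting arcs to each other, and to $x$ and $v$, by radial segments. ∎

**Theorem 1:** Let $L=\lceil\log_2(N(N+1)/2)\rceil$.

(a) Every penalty satisfies $\kappa\le2(L+1)\delta$.

(b) Every even penalty satisfies $\delta\le\kappa$.

(c) For every $N\ge2$, some even penalty has $\kappa\ge1/6$ and $\delta\le1/(2\log_2N)$.

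*Proof of (a):* By Lemma 2, it suffices to prove $\gamma\le2L\delta$.

For $X\succeq0$, let $H_c(X)$ be the expectation of $h_c$ at a centered Gaussian vector with covariance $X$. Homogeneity gives $H_c(xx^T)=h_c(x)$. Take independent Gaussian vectors $x,y$ with covariances $X,Y$. Both $x+y$ and $x-y$ have covariance $X+Y$. Averaging (3.3) for the pairs $(x,y)$ and $(x+y,x-y)$ gives

$$H_c(X+Y)\le H_d(X)+H_d(Y),\qquad H_c(X)+H_c(Y)\le H_d(X+Y),\tag{3.5}$$

whenever $c>0$ and $c+\delta<d<p$.

Fix $t>\delta$, $K=2Lt$ and $c\in(0,p-K)$. Suppose $X=\sum_ix_ix_i^T=\sum_ky_ky_k^T$, with at most $2^L$ terms in each sum. Pad both sums with zeros. Merge the first in $L$ rounds and split the second in $L$ rounds, using (3.5). This gives

$$\sum_ih_c(x_i)\le H_{c+Lt}(X)\le\sum_kh_{c+K}(y_k).\tag{3.6}$$

Choose a symmetric matrix $Z$ minimizing the continuous coercive function

$$e(Z)=\max_{\|u\|=1}\max\{h_c(u)-u^TZu,\ u^TZu-h_{c+K}(u)\}.$$

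Collect the matrices $uu^T$ for which the first expression equals $e(Z)$, and the matrices $-uu^T$ for which the second does. Zero lies in the convex hull of this compact set, since otherwise a separating direction would decrease $e$.

By Carathéodory's theorem, zero is a convex combination of at most $N(N+1)/2+1$ of these matrices. Taking traces shows that both kinds occur, so there are at most $2^L$ of each. Absorbing the weights into the vectors gives $\sum_ix_ix_i^T=\sum_ky_ky_k^T$ and

$$e(Z)=\sum_ih_c(x_i)-\sum_kh_{c+K}(y_k).$$

By (3.6), $e(Z)\le0$. Thus $h_c(w)\le w^TZw\le h_{c+K}(w)$ for all $w$. Hence $\gamma\le2Lt$, and we let $t\downarrow\delta$.

*Proof of (b):* Apply Lemma 4 and take the infimum over $K$.

*Proof of (c):* For a unit vector $u$, let $E(u)=-\sum_iu_i^2\log_2u_i^2$. Put $\epsilon=1/(2\log_2N)$, so that $0\le\epsilon E\le1/2$. Define an even penalty by

$$P(\sqrt s\,u)=\max\{1-s,\ 2-(3+\epsilon E(u))s,\ 3-6s\},\qquad0\le s\le1,$$

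and by $P=s-1$ for $s>1$. Here $p=3$.

Let $\ell(c)$ be the piecewise linear function with values $0,\,1,\,3+\epsilon E(u),\,6$ at $c=0,1,2,3$. Its slopes $1$, $2+\epsilon E$, $3-\epsilon E$ are nondecreasing. Also $P(\sqrt s\,u)=\max_c[c-s\ell(c)]$, and a given $c$ attains this maximum when $1/s$ is a slope of $\ell$ at $c$. Therefore $h_c(u)=\ell(c)$ and $\eta=0$. We can write

$$h_c(u)=a(c)+\epsilon\,\theta(c)E(u),\qquad\theta(c)=\max\{0,1-|c-2|\},$$

with $a(c)$ independent of $u$.

Let $V$ be a plane, and let $\pi_i$ be the diagonal entries of its orthogonal projector. Then $\sum_i\pi_i=2$, and $u_i^2\le\pi_i$ for unit $u\in V$. Put $q(u)=-\sum_{\pi_i>0}u_i^2\log_2\pi_i$. For unit $u\in V$,

$$0\le E(u)-q(u)=\sum_{u_i\ne0}u_i^2\log_2(\pi_i/u_i^2)\le1,$$

where the upper bound is Jensen's inequality. So the quadratic form on $V$ with values $a(c)+\epsilon\theta(c)(q(u)+1)$ on unit vectors lies between $h_c(u)$ and $h_c(u)+\epsilon$. The latter is at most $h_{c+\epsilon}(u)$ by (2.5). Lemma 4 gives $\delta\le\epsilon$.

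Finally, suppose $h_2(w)\le w^TZw\le h_{2+K}(w)$ on $\mathbb R^N$, with $K<1$. Averaging the lower bound over all vectors with entries $\pm N^{-1/2}$ gives $\operatorname{tr}Z/N\ge7/2$. Averaging the upper bound over the coordinate vectors gives $\operatorname{tr}Z/N\le3+3K$. Hence $\gamma\ge1/6$. ∎

### B. Correspondence Between Benign Penalties and Convex Paths

**Theorem 2:** A penalty $P$ is benign if and only if it has the form (2.3) for a convex path $A$. In that case, for every $R\succ0$,

$$\min J=c^*:=\sup\{c\in[0,p):R-A(c)\succeq0\}.\tag{3.7}$$

If $c^*=p$, the origin is a minimizer. If $c^*<p$, the minimizers are exactly the vectors $w$ with

$$(R-A(c^*))w=0,\qquad w^TA'_-(c^*)w\le1\le w^TA'_+(c^*)w.\tag{3.8}$$

*Proof:*

*If part:* Put $T(c)=R-A(c)$ and $f_w(c)=c+w^TT(c)w$. Then $f_w$ is concave, and $J(w)=\sup_cf_w(c)$ on $\Omega$.

Since $T(c)\succeq0$ for $c<c^*$, we have $J\ge c^*>0$. If $c^*=p$, equality holds at the origin. If $c^*<p$, then $T(c^*)$ is positive semidefinite and singular. In this case $J(w)=c^*$ exactly when $w^TT(c^*)w=0$ and $c^*$ maximizes $f_w$. These are the conditions (3.8). A suitably scaled null vector of $T(c^*)$ satisfies them, and all their solutions lie in $\Omega$ by (2.2). This proves (3.7) and (3.8). The same argument applies to the restriction of $J$ to any line through the origin.

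Suppose now that $w$ is a local minimizer with $J(w)>c^*$. The function $J$ is even, and $J(\sqrt s\,w)$ is convex in $s$. So $w$ minimizes $J$ on $\mathbb Rw\cap\Omega$. In particular $c^*<J(w)\le p$. There are two cases.

*Case 1: $c:=J(w)<p$.* Here $w\ne0$. The result for the line $\mathbb Rw$ gives

$$w^TT(c)w=0,\qquad w^TA'_-(c)w\le1\le w^TA'_+(c)w.$$

Choose a convex combination $D$ of $A'_-(c)$ and $A'_+(c)$ with $w^TDw=1$. The ellipsoid $x^TDx=1$ lies in $\Omega$. For each $x$ on it, $c$ maximizes $f_x$, so $J(x)=c+x^TT(c)x$.

Local minimality and homogeneity now give $x^TT(c)x\ge0=w^TT(c)w$ for all $x$ near $w$ in $\mathbb R^N$. A quadratic form with a local minimum is positive semidefinite. Hence $c\le c^*$, a contradiction.

*Case 2: $J(w)=p$.* We have $w^TT(c)w\ge0$ for all $c<p$. This is trivial for $w=0$, and otherwise follows from the result for the line. Thus $c\le f_w(c)\le p$. The concave function $f_w$ approaches its supremum as $c\uparrow p$, so it is nondecreasing. That is,

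$$w^TA'_+(c)w\le1\qquad(0<c<p).\tag{3.9}$$

Let $v$ be a global minimizer, and put $\tau(c)=v^TT(c)v$. Since $v\ne0$, the function $\tau$ is strictly decreasing, with $\tau(c^*)=0$.

Fix $\alpha\in(0,1)$ and put $\sigma=1-\alpha^2$. The left side of (3.9) is nondecreasing and bounded. We may therefore choose $c_0\in(c^*,p)$ so that $D=A'_+(c_0)$ satisfies

$$w^T(A'_+(c)-D)w\le\sigma/2\qquad(c\ge c_0).$$

Let $x_\pm=\alpha w\pm\epsilon v$, where $\epsilon>0$ is so small that $x_\pm^TDx_\pm<1$ and $2\epsilon|w^TDv|\le\sigma/2$. Then $x_\pm\in\Omega$, and $f_{x_\pm}$ is increasing on $[0,c_0]$. So only values $c\ge c_0$ matter in $J(x_\pm)$.

For such $c$, the Cauchy–Schwarz inequality for $A'_+(c)-D\succeq0$ gives

$$2\epsilon|w^TA'_+(c)v|\le\sigma+\epsilon^2v^TA'_+(c)v.$$

Together with (3.9), this yields

$$x_\pm^TA'_+(c)x_\pm\le1+2\epsilon^2v^TA'_+(c)v.$$

Hence $f_{x_\pm}-2\epsilon^2\tau$ is nondecreasing on $[c_0,p)$. Also $f_{x_+}+f_{x_-}=2f_{\alpha w}+2\epsilon^2\tau$, and $f_{\alpha w}\le f_w\le p$. For $c_0\le c\le d<p$, it follows that

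$$f_{x_\pm}(c)+f_{x_\mp}(d)\le2f_{\alpha w}(d)+2\epsilon^2\tau(c)\le2p+2\epsilon^2\tau(c_0).$$

Taking suprema gives $J(x_+)+J(x_-)<2p$. Both points can be taken arbitrarily close to $w$, which contradicts local minimality.

*Only if part:* Let $P$ be benign. Fix $R\succ0$, $x\in\Omega$ and $t>0$. Let $C$ be the path component of $\{w\in\Omega:J(w)<J(x)+t\}$ containing $x$. It is relatively open in $\Omega$, and $J=J(x)+t$ on its relative boundary. The minimum of $J$ on $\bar C$ is therefore attained in $C$, at a local minimizer, which must be global. Thus $\delta=0$, and Theorem 1(a) gives $\eta=\gamma=0$.

For $0<c<p$, convexity in $c$ gives $h_{c+K}\to h_c$ pointwise as $K\downarrow0$. Since $\gamma=0$, the function $h_c$ is a pointwise limit of quadratic forms. Hence $h_c(w)=w^TA(c)w$ for some symmetric $A(c)$. Convexity in $c$ and (2.5) make $A$ a convex path. Finally, $\eta=0$ is the identity (2.3). ∎

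We draw four consequences. The first identifies the penalties for which the eigenvector conclusion of [2] survives as well.

**Corollary 1:** For a penalty $P$, the following are equivalent.

(i) $P$ is benign, and for every $R\succ0$ each nonzero minimizer is a minimum eigenvector of $R$.

(ii) $P(w)=\phi(w^Tw)$ on $\Omega$, with $\phi$ convex on $[0,1]$.

*Proof:* Assume (i), and take $R=A(c)$ with $0<c<p$. By (3.8), every direction contains a nonzero minimizer. So $A(c)$ is a multiple of $I$, and (2.3) gives (ii).

Assume (ii). Each $h_c$ is then a multiple of $w^Tw$, and (3.1) applied to the supporting lines of $\phi$ gives $\hat P=P$. So (2.3) holds and $P$ is benign. A nonzero minimizer minimizes $w^TRw$ on its own sphere, so it is a minimum eigenvector. ∎

**Corollary 2:** A polynomial penalty is benign if and only if it satisfies (ii) of Corollary 1.

*Proof:* Only necessity remains. Let $P$ be a benign polynomial, and put $G=P-\frac12w^T\nabla P$. Take $0<c<p$ and a convex combination $D$ of $A'_-(c)$ and $A'_+(c)$.

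The inequality $P(w)\ge c-w^TA(c)w$ holds on all of $\mathbb R^N$, with equality on the ellipsoid $w^TDw=1$. On this ellipsoid $\nabla P=-2A(c)w$, and so $G=c$. Since $G(0)=p$, the polynomial $G$ is not constant.

A polynomial that vanishes on an ellipsoid is divisible by its equation. Hence $w^TDw$ divides the leading homogeneous part of $G$. Positive definite quadratic forms are irreducible over $\mathbb R$ when $N\ge2$. So $D/\operatorname{tr}D$ takes only finitely many values as $c$ and $D$ vary.

By (2.2) these matrices $D$ are totally ordered, which gives $\|D-D'\|\le|\operatorname{tr}D-\operatorname{tr}D'|$. Their traces are the subgradients of the convex function $\operatorname{tr}A$, and so fill an interval. The matrices therefore form a connected set, with $I$ in its closure. It follows that every $D$, and hence every $A(c)$, is a multiple of $I$. ∎

**Corollary 3:** If $P$ is not benign, then $J$ has a non-global local minimizer for a nonempty open set of matrices $R\succ0$.

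*Proof:* The proof of Theorem 2 shows that $\delta=0$ implies benignity, so $\delta>0$. Hence some component $C$, as in the only if part, contains no global minimizer. The minimum of $J$ on $\bar C$ is then larger than $\min J$ and smaller than the values on the relative boundary of $C$. Both strict inequalities persist under small changes of $R$. ∎

We say that $P$ *cancels* a noise covariance $Q\succ0$ if, for every singular $S\succeq0$, each global minimizer for $R=S+Q$ is a nonzero null vector of $S$.

**Corollary 4:** A benign penalty cancels exactly the covariances $A(c)$, $0<c<p$. In particular, it cannot cancel two covariances whose difference is indefinite.

*Proof:* If $R=S+A(c)$, then $c^*=c$ and (3.8) applies. Conversely, suppose $P$ cancels $Q$. Taking $S=0$ shows that the minimizers for $R=Q$ are nonzero, so $c^*<p$ for this matrix. Now take $S=t(I-uu^T)$ with $\|u\|=1$, and let $t\downarrow0$. A limit point of the corresponding minimizers is a minimizer for $Q$ on the line $\mathbb Ru$. By (3.8), $(Q-A(c^*))u=0$ for every $u$. ∎

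*Discussion:* By Corollary 4, a benign energy of the form (2.1) can absorb only one unknown noise parameter, although that parameter may enter nonlinearly. Richer noise models, such as the moving-average models that Georgiou [16] handles by convex optimization, cannot be cancelled in this sense.

The if part of Theorem 2 applies to every positive definite $R$, and so to the model (1.1). The only if part, the depth, and the definition of cancellation all use test matrices that need not be Toeplitz. We do not classify the penalties that work for Toeplitz matrices alone.

## IV. EXAMPLES

For $\mu>0$ and $B\succeq0$, consider

$$P(w)=\frac{\mu(w^Tw-1)^2}{1+4\mu\,w^TBw}.\tag{4.1}$$

On $\Omega$, maximizing a quadratic in $\lambda$ shows that

$$P(w)=\max_{0\le\lambda\le2\mu}\Big[\lambda-\frac{\lambda^2}{4\mu}-w^T(\lambda I+\lambda^2B)w\Big].$$

The relation $c=\lambda-\lambda^2/(4\mu)$ has the nonnegative convex inverse $\lambda(c)=2\mu(1-\sqrt{1-c/\mu})$. Hence $A(c)=\lambda(c)I+\lambda(c)^2B$ is a convex path on $[0,\mu)$, and (4.1) is benign. It also increases along rays outside $\Omega$, so every local minimizer in $\mathbb R^N$ is global.

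Let $\lambda_1$ be the least positive root of $\det(R-\lambda I-\lambda^2B)$. For $\mu>\lambda_1/2$, (3.8) becomes

$$(R-\lambda_1I-\lambda_1^2B)w=0,\qquad w^T(I+2\lambda_1B)w=1-\frac{\lambda_1}{2\mu}.\tag{4.2}$$

The case $B=0$ is the theorem of [2]. The choice $\mu=1$, $B=e_1e_1^T/4$ gives the first penalty in (1.3). The second penalty in (1.3) is a polynomial that is not a function of $w^Tw$. By Corollaries 2 and 3, it produces non-global local minimizers for an open set of covariance matrices.

For a colored-noise example, take sampled first-order lowpass noise with a known, normalized driving intensity and an unknown time constant $\tau\in(0,\tau_0)$:

$$Q(\tau)_{ik}=\tau e^{-|i-k|/\tau}.$$

This family extends smoothly to $[0,\tau_0]$, with $Q(0)=0$ and $Q'(0)=I$. Moreover $Q'(\tau)\succ0$, because $(1+|t|/\tau)e^{-|t|/\tau}$ has the positive Fourier transform $4\tau/(1+\tau^2\omega^2)^2$.

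Choose $m>0$ with $Q''+mQ'/\tau_0\succeq0$ on $[0,\tau_0]$, and set

$$c(\tau)=\int_0^\tau(1-t/\tau_0)^m\,dt,\qquad A(c(\tau))=Q(\tau).$$

Then $A'=(1-\tau/\tau_0)^{-m}Q'(\tau)$ is nondecreasing, so $A$ is a convex path. Its penalty (2.3) is benign and cancels every $Q(\tau)$, $0<\tau<\tau_0$. By Corollaries 2 and 4, no polynomial penalty has both properties.

## V. CONCLUSIONS

For a single real weight vector on the unit ball, the penalties whose energy has only global minimizers for every positive definite matrix are exactly the envelopes (2.3) of convex matrix paths. The quartic penalty of Mathew and Reddy corresponds to a path of multiples of the identity, as does every benign polynomial penalty. For even penalties, the worst-case depth of non-global minima lies between $\kappa/(2L+2)$ and $\kappa$, where $L=O(\log N)$, and the logarithmic factor cannot be removed. The corresponding classifications for Toeplitz matrices alone, for complex weights, and for several weight vectors are not settled here.
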